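# Load-independent finite termination of a globalized semi-smooth Newton method for 2D contact problems with Tresca friction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the discrete dual contact problem with Tresca friction in 2D, with $m$ contact nodes and a positive definite Hessian of condition number $\kappa$. Kučera, Motyčková, and Markopoulos proved that a globalized inexact semi-smooth Newton method converges R-linearly. We add one trial point per iteration, which preserves their estimate, and prove that all but a bounded number of iterations reduce the error in proportion to the inner tolerance. With exact inner solves, the algorithm stops at the solution. The bound does not depend on loads, gaps, or slip bounds, and strict complementarity is not needed. If spectral bounds are known, variants of the algorithm stop after $O(m\min\{\kappa^{1/3},\sqrt m\}\log(2m\kappa))$ exactly solved linear systems, or after $O(m)$ systems for fixed $\kappa$. We also prove lower bounds for deterministic methods that access a general positive definite Hessian only through such systems. Termination needs more than $(m-2)/3$ systems, and no convergence factor per system that is independent of $m$ can be smaller than $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

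**Keywords** Contact problem · Tresca friction · Semi-smooth Newton method · Finite termination · Convergence rate · Lower bound

**Mathematics Subject Classification** 65K10 · 90C20 · 90C60 · 74M15

## 1 Introduction

After discretization and elimination of displacements, a plane contact problem with Tresca friction becomes the minimization of a strictly convex quadratic function over a box. The semi-smooth Newton method (SSNM) treats it by a sequence of linear systems on active sets [8]. Kučera, Motyčková, and Markopoulos [9] globalized the SSNM by a projected gradient step and solved the inner systems inexactly by the conjugate gradient method (CGM). Their Theorem 3 shows that each iteration reduces the cost error by a fixed factor, whose best value is $1-\kappa^{-1}$. This estimate comes from the projected gradient step alone. It does not say whether the Newton steps ever help, or whether the algorithm stops.

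Two lines of work bear on these questions. The first concerns the convergence factor. The exact factor of the projected gradient method is given in [17], and acceleration reduces the distance to the solution with the factor $1-\kappa^{-1/2}$ even for non-quadratic costs [19]. The Peaceman–Rachford splitting attains $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per linear system [10,6], and splittings have been combined with Newton steps, e.g., in [5]. The classical lower bound [12] covers matrix-vector products. It says nothing about Newton methods, since its hard instances are solved by one linear system.

The second line concerns termination. The algorithm of [2] has a finite termination property. Quantitative identification bounds such as [14] involve the strict complementarity margin, and therefore the loads. Growing iteration counts of particular Newton methods are studied in [3,15]. Bounds independent of the right-hand side go back to Tardos [16]. They were extended to quadratic programs with integer matrices in [7], and related bounds hold for interior-point methods in linear programming [20] and for policy iteration [21]. The closest result known to us is that of Fujishige, Kitahara, and Végh [4]. Their active set framework for box-constrained least squares stops after a number of iterations polynomial in the dimension and in a circuit imbalance measure. From this literature we take the idea that each constraint matters only within a limited range of error scales.

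Our aim is to strengthen Theorem 3 of [9] to a load-independent bound of this kind. Section 2 gives the algebraic problem, and Sections 3 and 4 estimate the error of an inexact Newton step. The main results are in Section 5. Theorem 1 keeps the R-linear estimate, bounds the number of iterations that are slower than the inner solver, and gives termination for exact inner solves. Theorem 2 counts the linear systems when spectral bounds are known. Up to logarithms, the two standard globalizations, splitting and path following, lead to $m\sqrt\kappa$ and $m^{3/2}$ systems. A working set procedure lowers this to $m\kappa^{1/3}$. This is smaller than both for $1<\kappa<m^{3/2}$, a range that includes the growth $\kappa\sim m$ typical of quasi-uniform plane meshes. Section 6 proves the two lower bounds, for deterministic methods and general positive definite matrices. We are not aware of earlier versions of the $\kappa^{1/3}$ bound or of these lower bounds. Exact arithmetic is assumed throughout.

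We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $e_i$ for the coordinate vectors. Calligraphic letters denote index sets, and $v_{\mathcal A}$ is a subvector. The absolute value $|v|$ and the parts $v^\pm=(|v|\pm v)/2$ are taken componentwise. Constants hidden in $O(\cdot)$ are absolute unless $\kappa$ is said to be fixed.

## 2 Algebraic problem and auxiliary estimates

Let $K$ be the symmetric, positive definite stiffness matrix, $f$ the load vector, and $d,g\in\mathbb R^m_+$ the gaps and slip bounds. Let $B$ have full row rank and map displacements to their $m$ normal and $m$ tangential jumps. Put $A=BK^{-1}B^\top$ and $b=BK^{-1}f-(d^\top,0^\top)^\top$. The contact stresses solve the dual problem [9]

$$\lambda^*=\arg\min_{\lambda\in\Lambda}q(\lambda),\qquad q(\lambda)=\tfrac12\lambda^\top A\lambda-\lambda^\top b. \tag{2.1}$$

Here $\Lambda=\Lambda_1\times\dots\times\Lambda_{2m}$, with $\Lambda_i=[0,\infty)$ and $\Lambda_{i+m}=[-g_i,g_i]$ for $i\le m$.

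Let the spectrum of $A$ lie in $[\sigma_{\min},\sigma_{\max}]$, where $0<\sigma_{\min}<\sigma_{\max}$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. For $\rho>0$ define

$$\gamma=\max\{\rho\sigma_{\max},(\rho\sigma_{\min})^{-1}\},\qquad \theta=\frac{\gamma-1}{\gamma+1}.$$

The smallest value $\gamma=\sqrt\kappa$ occurs for $\rho_*=(\sigma_{\min}\sigma_{\max})^{-1/2}$. The eigenvalues of $\rho A$ lie in $[\gamma^{-1},\gamma]$, so that

$$\|(I-\rho A)v\|\le\theta\|(I+\rho A)v\|,\qquad \|(I\pm\rho A)v\|\le\frac{\gamma\pm1}{\sqrt\gamma}\sqrt\rho\,\|v\|_A. \tag{2.2}$$

Let $P$ be the projection onto $\Lambda$, with components $P_i$. The map $R=2P-I$ is nonexpansive in each component. Denote

$$r(\lambda)=A\lambda-b,\qquad x(\lambda)=\lambda-\rho r(\lambda),\qquad y(\lambda)=\lambda+\rho r(\lambda),$$

and let $r^*,x^*,y^*$ be the values at $\lambda^*$. Then $\lambda^*$ is the only zero of

$$G(\lambda)=\lambda-P(x(\lambda))=\tfrac12\big(y(\lambda)-R(x(\lambda))\big). \tag{2.3}$$

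**Lemma 1** *Let $\widetilde P$ be any map such that $2\widetilde P-I$ is nonexpansive, and let $\widetilde G(\lambda)=\lambda-\widetilde P(x(\lambda))$. For all $\lambda,\mu$,*

$$\gamma^{-1}\|\lambda-\mu\|\le\|\widetilde G(\lambda)-\widetilde G(\mu)\|\le\gamma\|\lambda-\mu\|,\qquad \|x(\lambda)-x(\mu)\|\le\gamma\|\widetilde G(\lambda)-\widetilde G(\mu)\|.$$

*Proof* Put $a=\|(I+\rho A)(\lambda-\mu)\|$. By (2.2), $\|x(\lambda)-x(\mu)\|\le\theta a$. Writing $\widetilde G$ as in (2.3), we obtain

$$\frac{a}{\gamma+1}=\frac{1-\theta}2a\le\|\widetilde G(\lambda)-\widetilde G(\mu)\|\le\frac{1+\theta}2a=\frac{\gamma a}{\gamma+1}.$$

It remains to use $(1+\gamma^{-1})\|\lambda-\mu\|\le a\le(1+\gamma)\|\lambda-\mu\|$ and $\theta(\gamma+1)\le\gamma$. □

We measure the cost error of $\lambda\in\Lambda$ by

$$\delta(\lambda)=\sqrt{2\rho\,(q(\lambda)-q(\lambda^*))}.$$

**Lemma 2** *For all $\lambda\in\Lambda$ and $z\in\mathbb R^{2m}$,*

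$$\sqrt\rho\,\|\lambda-\lambda^*\|_A\le\delta(\lambda),\qquad \|x(\lambda)-x^*\|\le\sqrt\gamma\,\delta(\lambda),\qquad \|G(\lambda)\|\le\sqrt\gamma\,\delta(\lambda), \tag{2.4}$$

$$\delta(P(z))\le\sqrt\gamma\,\|z-x^*\|. \tag{2.5}$$

*Proof* The first inequality follows from $(\lambda-\lambda^*)^\top r^*\ge0$. The next two follow from it by (2.2) and $2\|G(\lambda)\|\le\|y(\lambda)-y^*\|+\|x(\lambda)-x^*\|$.

Put $v=P(z)-\lambda^*$, so that $\|v\|\le\|z-x^*\|$. Since $(z-P(z))^\top v\ge0$ and $\rho r^*=\lambda^*-x^*$, we have $\rho v^\top r^*\le v^\top(z-x^*-v)$. Hence

$$\delta(P(z))^2=2\rho v^\top r^*+\rho\|v\|_A^2\le2v^\top(z-x^*)+(\gamma-2)\|v\|^2\le\|z-x^*\|^2+(\gamma-1)\|v\|^2,$$

which gives (2.5). □

## 3 Semi-smooth Newton step

For a diagonal matrix $D$ with entries in $[0,1]$, let

$$H(D)=I-D+\rho DA.$$

Lemma 1 with $\widetilde P=D$ shows that $H(D)$ is non-singular and

$$\|(I-\rho A)v\|\le\gamma\|H(D)v\|. \tag{3.1}$$

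By *solving a Newton system* we mean computing $s=H(D)^{-1}v$ and $As$ for given $D$ and $v$. A product with $A$ is the case $D=0$, and we count it as a Newton system as well.

Following [9], the active set at $\lambda$ is $\mathcal A=\{i:x_i(\lambda)\in\Lambda_i\}$, and the inactive set $\mathcal I$ is its complement. If $D_{\mathcal A}$ is the indicator matrix of $\mathcal A$, the SSNM step is $\hat\lambda=\lambda-H(D_{\mathcal A})^{-1}G(\lambda)$. Equivalently,

$$\hat\lambda_{\mathcal I}=P(x(\lambda))_{\mathcal I},\qquad r_{\mathcal A}(\hat\lambda)=0. \tag{3.2}$$

The solution $\lambda^*$ violates these equations by the vector $\ell$ with

$$\ell_{\mathcal I}=\lambda^*_{\mathcal I}-P(x(\lambda))_{\mathcal I},\qquad \ell_{\mathcal A}=\rho r^*_{\mathcal A}.$$

Consider the distances $|x_i^*-\beta|$, where $\beta$ is a finite endpoint of $\Lambda_i$. We call the nonzero ones *margins* and list them, with repetitions, as $t_1,\dots,t_J$. Thus $J\le3m$. A failure of strict complementarity gives a zero distance, which is not listed.

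**Lemma 3** *For $\lambda\in\Lambda$,*

$$\|\ell\|^2\le\sum_{j:\ t_j^2\le\gamma\delta(\lambda)^2}t_j^2.$$

*Proof* Let $\ell_i\ne0$. Take $\beta=\lambda_i^*$ if $i\in\mathcal A$, and $\beta=P_i(x_i(\lambda))$ if $i\in\mathcal I$. In both cases $\beta$ is an endpoint of $\Lambda_i$ lying between $x_i(\lambda)$ and $x_i^*$. In the first case $\ell_i=\beta-x_i^*$, and in the second $\ell_i=P_i(x_i^*)-P_i(\beta)$. By (2.4),

$$|\ell_i|\le|x_i^*-\beta|\le|x_i^*-x_i(\lambda)|\le\sqrt\gamma\,\delta(\lambda).$$

Summing the squares proves the lemma. □

## 4 Inexact implementation

We impose the first equation of (3.2) exactly and apply the CGM, or any other solver, to the second one until

$$\rho\|r_{\mathcal A}(\hat\lambda)\|\le tol\,\|G(\lambda)\|. \tag{4.1}$$

The inner iterations may leave $\Lambda$. Feasibility is restored afterwards by taking the *Newton point* $P(x(\hat\lambda))$. The value $tol=0$ is allowed.

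**Lemma 4** *For $\lambda\in\Lambda$, the Newton point satisfies*

$$\delta(P(x(\hat\lambda)))\le\gamma^2\,tol\,\delta(\lambda)+\gamma^{3/2}\|\ell\|.$$

*Proof* We have $H(D_{\mathcal A})(\hat\lambda-\lambda^*)=\rho D_{\mathcal A}r(\hat\lambda)-\ell$. By (3.1) and (4.1),

$$\|x(\hat\lambda)-x^*\|\le\gamma\big(tol\,\|G(\lambda)\|+\|\ell\|\big).$$

Now apply (2.5) and (2.4). □

## 5 Globally convergent algorithm with finite termination

### 5.1 The algorithm and its convergence

A *predictor with factor* $\eta\in(0,1)$ is a procedure that maps each $\lambda\in\Lambda$ to $\bar\lambda\in\Lambda$ with

$$q(\bar\lambda)-q(\lambda^*)\le\eta\,(q(\lambda)-q(\lambda^*)).$$

By Theorem 3 of [9], one iteration of their Algorithm GISSNM with $\rho\in(0,2\sigma_{\max}^{-1})$ is a predictor with

$$\eta=1-\sigma_{\min}\min\{\rho,\,2\sigma_{\max}^{-1}-\rho\}. \tag{5.1}$$

The predictor forces the error through the scales of the margins. The next lemma shows that each margin can spoil only a limited number of Newton steps.

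**Lemma 5** *Let $\{\delta_k\}$ be a finite or infinite non-negative sequence with $\delta_{k+1}^2\le\eta\delta_k^2$. The number of indices $k$ such that*

$$0<\delta_{k+1}^2\le4\gamma^3\sum_{j:\ t_j^2\le\gamma\delta_k^2}t_j^2 \tag{5.2}$$

*is at most*

$$M=6m\left(1+\frac{2\ln(2\gamma)}{\ln(1/\eta)}\right). \tag{5.3}$$

*Proof* Put $w_{jk}=\min\{1,4\gamma^3t_j^2/\delta_{k+1}^2\}$ if $k$ satisfies (5.2) and $t_j^2\le\gamma\delta_k^2$. Put $w_{jk}=0$ otherwise. Then $\sum_jw_{jk}\ge1$ for every $k$ satisfying (5.2).

Fix $j$, and let $k'$ be the last index with $w_{jk'}>0$, if there is any. A last one exists because $t_j>0$ and $\delta_k$ decreases geometrically. For $k=k'-1-i$ with $i\ge0$, we have $t_j^2\le\gamma\delta_{k'}^2\le\gamma\eta^i\delta_{k+1}^2$. Comparing the sum with an integral, we get

$$\sum_kw_{jk}\le1+\sum_{i\ge0}\min\{1,4\gamma^4\eta^i\}\le2+\frac{\ln(4\gamma^4)+1}{\ln(1/\eta)}\le2+\frac{4\ln(2\gamma)}{\ln(1/\eta)}.$$

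Summation over $j\le J\le3m$ gives (5.3). □

**Algorithm TSSNM** (Terminating SSNM)

Given $\lambda^0\in\Lambda$, $\varepsilon\ge0$, $\rho>0$, a predictor, and tolerances $tol^k\ge0$. For $k\ge0$:

(*Step 1*) If $\|G(\lambda^k)\|\le\varepsilon$, return $\lambda^k$.

(*Step 2*) Form the active and inactive sets at $\lambda^k$.

(*Step 3.1*) Apply the predictor to $\lambda^k$ and obtain $\bar\lambda^k$.

(*Step 3.2*) Compute $\hat\lambda^k$ from $\lambda^k$ as in Section 4, with $tol=tol^k$.

(*Step 3.3*) Let $\lambda^{k+1}$ be whichever of $\bar\lambda^k$ and $P(x(\hat\lambda^k))$ has the smaller cost.

**Theorem 1** *Let $\varepsilon=0$, let the predictor have factor $\eta$, and let $M$ be given by (5.3). For all $b$, $g$, and $\lambda^0\in\Lambda$, the sequence generated by* Algorithm TSSNM *has the following properties:*

*(i) in every iteration, $q(\lambda^{k+1})-q(\lambda^*)\le\eta\,(q(\lambda^k)-q(\lambda^*))$, and*

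$$\|\lambda^k-\lambda^*\|\le C\eta^{k/2},\qquad C=\sqrt{2(q(\lambda^0)-q(\lambda^*))/\sigma_{\min}};$$

*(ii) in all but at most $M$ iterations,*

$$q(\lambda^{k+1})-q(\lambda^*)\le(2\gamma^2tol^k)^2\,(q(\lambda^k)-q(\lambda^*)); \tag{5.4}$$

*(iii) if $tol^k=0$ for all $k$, the algorithm returns $\lambda^*$ after at most $M+1$ iterations.*

*Proof* Statement *(i)* follows from $q(\lambda^{k+1})\le q(\bar\lambda^k)$ and the first inequality in (2.4).

Put $\delta_k=\delta(\lambda^k)$. If (5.4) fails, then $\delta_{k+1}>2\gamma^2tol^k\delta_k\ge0$. Step 3.3 and Lemma 4 give $\delta_{k+1}\le\frac12\delta_{k+1}+\gamma^{3/2}\|\ell\|$, with $\ell$ taken at $\lambda^k$. By Lemma 3, the index $k$ satisfies (5.2), so Lemma 5 proves *(ii)*.

For zero tolerances, (5.4) means $\lambda^{k+1}=\lambda^*$. Hence *(iii)* follows from *(ii)*. □

*Remark 1* With the predictor (5.1), statement *(i)* is the estimate of [9], under the same assumptions. Statements *(ii)* and *(iii)* are additional.

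*Remark 2* For non-increasing tolerances and $k>M$, statements *(i)* and *(ii)* give

$$\delta_k\le\delta_0\prod_{j=0}^{k-\lfloor M\rfloor-1}(2\gamma^2tol^j).$$

The precision control of [9] makes $tol^j$ decrease at least geometrically. It therefore yields a global superlinear estimate whose constants do not depend on the loads.

### 5.2 Faster predictors

A *$\zeta$-reduction* maps $\lambda$ to a vector $\mu$ with $\|G(\mu)\|\le\zeta\|G(\lambda)\|$. For $\lambda\in\Lambda$ and $\bar\lambda=P(x(\mu))$, Lemmas 1 and 2 give

$$\delta(\bar\lambda)\le\gamma^{3/2}\zeta\|G(\lambda)\|\le\gamma^2\zeta\,\delta(\lambda). \tag{5.5}$$

Thus a $\zeta$-reduction with $\zeta<\gamma^{-2}$ defines a predictor with $\eta=\gamma^4\zeta^2$. The two reductions in the next lemma use standard tools, the Peaceman–Rachford splitting [10,6] and path following [13].

**Lemma 6** *Consider (2.1) with $\Lambda$ any product of $n$ non-empty closed intervals. Let $\zeta\in(0,1)$. From any $\lambda\in\mathbb R^n$, a $\zeta$-reduction can be computed*

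*(i) with $p$ Newton systems whenever $\theta^p\le\zeta$, in particular with $p=\lceil\frac\gamma2\ln(1/\zeta)\rceil$;*

*(ii) with $O(\sqrt n\log(2n\gamma/\zeta))$ Newton systems.*

*Proof* Let $s=-H(\frac12I)^{-1}G(\mu)$, that is, $(I+\rho A)s=-2G(\mu)$. By (2.3), $y(\mu+s)=R(x(\mu))$. Hence

$$2\|G(\mu+s)\|=\|R(x(\mu))-R(x(\mu+s))\|\le\|(I-\rho A)s\|\le2\theta\|G(\mu)\|.$$

Since $\ln(1/\theta)\ge2/\gamma$, this proves *(i)*. Statement *(ii)* is proved in the Appendix. □

Both reductions do their full work even if only one margin lies at the current error scale. We now construct a reduction whose work is proportional to the number of such margins. It treats only a small working set $\mathcal W$ of constraints exactly and enlarges it by accumulated scores. The construction is inspired by Clarkson's reweighting [1] and by greedy sparse approximation [18].

Let $G(\lambda)\ne0$ and put

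$$\zeta=\frac1{2m\gamma^3},\qquad \Delta=\gamma\|G(\lambda)\|,\qquad \omega=\frac{\zeta\|G(\lambda)\|}{11\gamma^{5/2}\sqrt m},\qquad L=\ln(2m\gamma). \tag{5.6}$$

By Lemma 1, $x_i^*$ lies in $X_i=[x_i(\lambda)-\Delta,x_i(\lambda)+\Delta]$. Let $\mathcal U$ consist of the indices for which $X_i$ contains an endpoint of $\Lambda_i$, and fix one such endpoint $\beta_i$. For $\mathcal W\subseteq\mathcal U$, let $\mathcal N=\mathcal U\setminus\mathcal W$ and define $\widetilde P$ componentwise:

- for $i\notin\mathcal U$, $\widetilde P_i$ is the affine function that agrees with $P_i$ on $X_i$;
- for $i\in\mathcal W$, $\widetilde P_i=P_i$;
- for $i\in\mathcal N$, $\widetilde P_i(\xi)=(\xi+\beta_i)/2$.

Let $\widetilde G$ be the corresponding function of Lemma 1.

**Procedure WS** (Working set reduction)

Set $\mathcal W=\emptyset$ and give each $i\in\mathcal U$ the score zero. Perform at most $j_0=\lceil\gamma^{1/3}\rceil$ rounds of Steps 1–3.

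(*Step 1*) Find $\hat\mu$ with $\|\widetilde G(\hat\mu)\|\le\omega/\gamma$.

(*Step 2*) Put $\mu=P(x(\hat\mu))$. If $\|G(\mu)\|\le\zeta\|G(\lambda)\|$, return $\mu$.

(*Step 3*) Put $u=(x(\hat\mu)-\beta)_{\mathcal N}$ and add $u_i^2/\|u\|^2$ to the score of each $i\in\mathcal N$. Move to $\mathcal W$ all indices whose score is at least $1/(2\gamma)$.

If no round returns, compute the $\zeta$-reduction by Lemma 6*(i)*.

**Lemma 7** Procedure WS *is a well-defined $\zeta$-reduction. If $\nu$ margins lie in $(\omega,2\Delta]$, it needs*

$$O\big(\min\{\nu+1,\gamma^{1/3}\}\,\gamma^{2/3}L\big)$$

*Newton systems.*

*Proof* We first bound the work in one round. Outside $\mathcal W$, the functions $\widetilde P_i$ are affine with slopes $D_i\in\{0,\frac12,1\}$. The corresponding rows of $\widetilde G(\mu)=0$ read

$$(1-D_i)\mu_i+\rho D_ir_i(\mu)=\mathrm{const}.$$

Given $\mu_{\mathcal W}$, they determine $\mu$ by one Newton system. After this elimination, $r_{\mathcal W}(\mu)=\widetilde A\mu_{\mathcal W}-\widetilde b$, where the symmetric Schur complement $\widetilde A$ is given by

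$$v^\top\widetilde Av=\min\{w^\top Aw+\rho^{-1}\|w_{\mathcal N}\|^2:\ w_{\mathcal W}=v,\ w_i=0\text{ for } i\notin\mathcal W \text{ with }D_i=0\}.$$

Its spectrum lies in $[\sigma_{\min},\sigma_{\max}]$. The rows in $\mathcal W$ are thus the equation (2.3) of a box-constrained problem with $|\mathcal W|$ unknowns and the Hessian $\widetilde A$. In particular, $\widetilde G$ has a zero $\widetilde\mu$. A Newton system for $\widetilde A$ becomes one for $A$ when the eliminated rows are appended with zero right-hand side.

We have $|P_i(x_i(\lambda))-\widetilde P_i(x_i(\lambda))|\le\Delta/2$ for all $i$, so that $\|\widetilde G(\lambda)\|\le2\sqrt m\Delta$. By Lemma 1, the residual of the reduced problem at $\lambda_{\mathcal W}$ is at most $\gamma\|\lambda-\widetilde\mu\|\le2\gamma^2\sqrt m\Delta$. Lemma 6*(ii)* therefore performs Step 1 with $O((1+\sqrt{|\mathcal W|})L)$ systems. Each round distributes the total score one, so $|\mathcal W|\le2\gamma j_0\le4\gamma^{4/3}$. Hence a round costs $O(\gamma^{2/3}L)$ systems.

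Next we bound the number of rounds. Put $e=x(\widetilde\mu)-x^*$, $z=(x^*-\beta)_{\mathcal N}$, and $\widetilde R=2\widetilde P-I$. Then $y(\widetilde\mu)-y^*=\widetilde R(x(\widetilde\mu))-R(x^*)$. For $i\notin\mathcal N$, the $i$th entry of this vector has modulus at most $|e_i|$, since $\widetilde R_i(x_i^*)=R_i(x_i^*)$. For $i\in\mathcal N$, it has modulus at most $|z_i|$, since $\widetilde R_i\equiv\beta_i=R_i(\beta_i)$. By (2.2),

$$\|e\|^2\le\theta^2\big(\|e\|^2-\|e_{\mathcal N}\|^2+\|z\|^2\big).$$

As $1-\theta^2\ge1/\gamma$, it follows that $\|e_{\mathcal N}\|\le\theta\|z\|$ and $\|e\|\le\sqrt\gamma\|z\|$. Lemma 1 gives $\|x(\hat\mu)-x(\widetilde\mu)\|\le\omega$, and therefore

$$\|u-z\|\le\theta\|z\|+\omega,\qquad \|G(\mu)\|\le\gamma\|x(\hat\mu)-x^*\|\le\gamma(\sqrt\gamma\|z\|+\omega). \tag{5.7}$$

Let $\mathcal S=\{i\in\mathcal U:|x_i^*-\beta_i|>\omega\}$, so that $|\mathcal S|\le\nu$. Let $z'$ be $z$ with the entries outside $\mathcal S$ set to zero. Then $\|z-z'\|\le\sqrt{2m}\,\omega$.

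Suppose that the test in Step 2 fails. By (5.6) and (5.7), $\|z\|>10\gamma\sqrt m\,\omega$, and so $\|z'\|\ge4(\gamma+1)\sqrt m\,\omega$. Consequently,

$$\|u-z'\|\le\theta\|z'\|+4\sqrt m\,\omega\le\frac\gamma{\gamma+1}\|z'\|.$$

Thus $u\ne0$, and Step 3 is well defined. Moreover, the squared cosine of the angle between $u$ and $z'$ is at least $1-\gamma^2/(\gamma+1)^2\ge1/(2\gamma)$. Since $z'$ is supported in $\mathcal S$,

$$\|u_{\mathcal S\cap\mathcal N}\|^2\ge\|u\|^2/(2\gamma).$$

Every failed round therefore adds at least $1/(2\gamma)$ to the scores in $\mathcal S$. At most $\nu$ rounds move an index of $\mathcal S$ to $\mathcal W$. Over all other failed rounds, each index of $\mathcal S$ collects less than $1/(2\gamma)$, so there are at most $\nu$ of these as well.

Hence at most $\min\{j_0,2\nu+1\}$ rounds are performed. The final call of Lemma 6*(i)* costs $O(\gamma L)$ systems and occurs only if $\gamma^{1/3}\le j_0\le2\nu$. The lemma is proved. □

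**Theorem 2** *Let $\varepsilon=0$ and $tol^k=0$ for all $k$. For all $b$, $g$, and $\lambda^0\in\Lambda$,* Algorithm TSSNM *returns $\lambda^*$ within the following bounds.*

*(i) With $\rho=\sigma_{\max}^{-1}$ and the predictor (5.1), it needs at most $6m(1+2\kappa\ln(2\kappa))+1$ iterations.*

*(ii) With $\rho=\rho_*$ and a reduction of Lemma 6 for $\zeta=(2\gamma^3)^{-1}$, it needs at most $12m+1$ iterations. The total number of Newton systems is $O(m\sqrt\kappa\log(2\kappa))$ for the first reduction and $O(m^{3/2}\log(2m\kappa))$ for the second.*

*(iii) With $\rho=\rho_*$ and* Procedure WS, *it needs at most $12m+1$ iterations, and the total number of Newton systems is*

$$O\big(m\,\kappa^{1/3}\log(2m\kappa)\big).$$

*Proof* In *(i)*, $\gamma=\kappa$ and $\ln(1/\eta)\ge1/\kappa$, so the bound follows from Theorem 1.

In the other cases, $\gamma=\sqrt\kappa$, and $\eta\le(2\gamma)^{-2}$ by (5.5). Hence $M\le12m$. Apart from the reduction, an iteration uses one active set system and two products with $A$. Lemma 6 now gives *(ii)*.

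For *(iii)*, let $\omega_k,\Delta_k,\nu_k$ be the quantities of Lemma 7 at $\lambda^k$. By (2.4), Step 3.3, and (5.5),

$$\|G(\lambda^{k+1})\|\le\sqrt\gamma\,\delta(\bar\lambda^k)\le\frac{\|G(\lambda^k)\|}{2m\gamma}.$$

On the other hand, $2\Delta_k/\omega_k=44m^{3/2}\gamma^{13/2}\le(2m\gamma)^7$. A given margin therefore lies in at most seven of the intervals $(\omega_k,2\Delta_k]$. It follows that $\sum_k(\nu_k+1)\le21m+12m+1$. By Lemma 7, the total is $O(m\gamma^{2/3}L)$ systems. □

*Remark 3* In *(ii)* and *(iii)*, the algorithm performs only $O(m)$ further operations per Newton system. An iteration in *(iii)* costs $O(\sqrt\kappa L)$ systems and divides $\delta$ by at least $e^L$. Thus this variant also has an R-linear factor $1-c/\sqrt\kappa$ per system, with an absolute $c>0$.

*Remark 4* With $\rho=\rho_*$ and $p$ splitting steps, where $\gamma^2\theta^p<1$, an iteration uses $p+3$ systems. The R-linear factor per system is at most $(\gamma^2\theta^p)^{1/(p+3)}$. As $p$ grows, it tends to the known factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the splitting [6].

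## 6 Lower bounds

We show that the limiting factor in Remark 4 is optimal, and so is the linear dependence on $m$ in Theorem 2 for fixed $\kappa$.

**Definition 1** *A $k$-step Newton-type method is a deterministic procedure that knows $m,b,g,\sigma_{\min},\sigma_{\max}$. For $j=1,\dots,k$, it chooses a Newton system $(D^j,v^j)$, using the previous answers, and receives $s^j=H(D^j)^{-1}v^j$ and $As^j$. It then returns a vector $\widetilde\lambda$. It has no other access to $A$, and its remaining computations are unrestricted.*

The definition covers products with $A$, exact solves on active sets, and the diagonally shifted systems of splitting and interior-point methods.

A change of $\rho$ only rescales the rows of the available systems. After scaling $A$ and $b$, we may assume $\sigma_{\min}\sigma_{\max}=1$ and $\rho=1$. Then $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We take the tangential block of $A$ to be the identity, uncoupled from the normal block and with zero load. It then suffices to work with $\Lambda=\mathbb R^m_+$, and we take $b=e_1$. For this problem,

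$$Ax^+-x^-=b\quad\text{implies}\quad\lambda^*=x^+. \tag{6.1}$$

### 6.1 The convergence factor

**Lemma 8** *Let $k\ge1$ and $w>15k$. Let $V\subset\mathbb R^w$ be a subspace of dimension at most $k$, and let $E$ be a diagonal matrix. There are unit vectors $\varphi,\psi\in V^\perp$ such that*

$$\varphi^\top|\varphi|=0,\qquad \psi^\top\varphi=0,\qquad \psi^\top E\varphi=0,\qquad \psi^\top|\varphi|\ge\sqrt{1-15k/w}.$$

*Proof* Let $\Pi$ be the orthogonal projector onto $V$ and $\alpha^2=3k/w<1/5$. The three smallest diagonal entries of $\Pi$ have sum at most $\alpha^2$. Hence $\|\Pi u\|\le\alpha$ for every unit vector $u$ supported on these three indices.

Put $h=(I-\Pi)u$. The map

$$u\mapsto\big(h^\top|h|,\ h^\top E(I-\Pi)|h|\big)$$

is odd and continuous from a two-dimensional sphere to $\mathbb R^2$. By the Borsuk–Ulam theorem [11], it has a zero. At this zero, $\|h\|^2\ge1-\alpha^2$ and

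$$\|\Pi|h|\|\le\|\Pi|u|\|+\|h-u\|\le2\alpha.$$

Thus $\|\Pi|h|\|^2\le5\alpha^2\|h\|^2$. The normalizations of $h$ and $(I-\Pi)|h|$ are the required $\varphi$ and $\psi$. □

**Theorem 3** *Let $\kappa>1$, $k\ge1$, and $m\ge121k^3$. For every $k$-step Newton-type method there is a problem (2.1), with the spectrum of $A$ in $[\sigma_{\min},\sigma_{\max}]$ and $\lambda^*\ne0$, such that*

$$\|\widetilde\lambda-\lambda^*\|\ge\frac14\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k+1}\|\lambda^*\|.$$

*Proof* Choose $N=2k+1$ disjoint blocks of $w=40k^2$ indices, none containing the index $1$. Put $\psi_0=e_1$. We shall choose $\varphi_j,\psi_j$ supported in block $j$ and define

$$Q_j=\theta\sum_{i=1}^j(\varphi_i\psi_{i-1}^\top+\psi_{i-1}\varphi_i^\top),\qquad A_j=(I-Q_j)(I+Q_j)^{-1}.$$

These vectors will be orthonormal, so the eigenvalues of $A_j$ are $1$ and $\kappa^{\pm1/2}$. For the matrix $A_j$, the answer to the system $(D^j,v^j)$ is

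$$s^j=\tfrac12(I+Q_j)z^j,\qquad A_js^j=\tfrac12(I-Q_j)z^j,\qquad\text{where}\quad z^j=2v^j+E^jQ_jz^j \tag{6.2}$$

and $E^j=2D^j-I$.

When the method has chosen its $j$th system, apply Lemma 8 in block $j$ to the restrictions of $\operatorname{span}(v^1,\dots,v^j)$ and $E^j$. This gives $\varphi_j,\psi_j$, and we answer by (6.2). For $j>k$, apply the lemma to the restriction of $\operatorname{span}(v^1,\dots,v^k)$ and $E=0$. Put $Q=Q_N$ and $A=A_N$.

All answers are correct for $A$. Indeed, in block $j$ the vector $z^j$ is $2v^j$ plus a multiple of $E^j\varphi_j$, so it is orthogonal to $\psi_j$. In each later block $i$ it equals $2v^j$, so it is orthogonal to $\varphi_i$ and $\psi_i$. Hence $Qz^j=Q_jz^j$.

Define $a_1=2\theta$, $a_{j+1}=\theta a_j\psi_j^\top|\varphi_j|$, and $x=e_1+\sum_{j=1}^Na_j\varphi_j$. Since $(1-\frac3{8k})^{2k}\ge\frac14$, we have $\theta^j\le a_j\le2\theta^j$. For $z=|x|+b$, the identities $\varphi_j^\top|\varphi_j|=0$ give $Qz=x-b$. Therefore

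$$x^+=\tfrac12(I+Q)z,\qquad Ax^+=\tfrac12(I-Q)z=x^-+b.$$

By (6.1), $\lambda^*=e_1+\sum_ja_j\varphi_j^+$. As $\|\varphi_j^+\|^2=\frac12$,

$$\|\lambda^*\|^2\le2\sum_{j=0}^{2k+1}\theta^{2j}\le4\sum_{j=0}^k\theta^{2j}.$$

For $j>k$, replacing $\varphi_j$ by $-\varphi_j$ changes neither the answers nor the numbers $a_i$. It moves $\lambda^*$ by the distance $a_j$ within block $j$. We can therefore choose these signs so that the error of $\widetilde\lambda$ in each such block is at least $a_j/2$. Then

$$\|\widetilde\lambda-\lambda^*\|^2\ge\frac14\sum_{j=k+1}^{2k+1}\theta^{2j}\ge\frac{\theta^{2k+2}}{16}\|\lambda^*\|^2.\qquad\square$$

### 6.2 Finite termination

**Theorem 4** *Let $\kappa>1$ and $m\ge3k+2$. For every $k$-step Newton-type method there is a problem (2.1), with the spectrum of $A$ in $[\sigma_{\min},\sigma_{\max}]$, such that $\widetilde\lambda\ne\lambda^*$.*

*Proof* We maintain a symmetric matrix $A$ that has its spectrum in $(\sigma_{\min},\sigma_{\max})$ and is consistent with the answers given so far. We also maintain $x$ with $Ax^+-x^-=b$.

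Let $V$ be the span of the vectors $s^j$ returned so far, $\Pi$ the orthogonal projector onto $V$, and $\mathcal S$ the support of $x$. Put $c_i=Ae_i$ if $x_i>0$ and $c_i=e_i$ if $x_i<0$, so that $\sum_{i\in\mathcal S}x_ic_i=b$. After $j$ answers we require $|\mathcal S|\le2j+1$ and

$$\text{(a)}\ \ x^+\notin V,\qquad\qquad\text{(b)}\ \ \operatorname{span}\{\Pi c_i:i\in\mathcal S\}=V.$$

Initially, these conditions hold for $A=I$ and $x=e_1$.

We first describe a *move*, which adds any index $a\notin\mathcal S$ to the support with any sign $\varsigma$. Define $c_a$ according to this sign. By (b), there is $h$ supported in $\mathcal S$ with $\Pi(\varsigma c_a+\sum h_ic_i)=0$. For small $t>0$, put

$$\tilde x=x+t(\varsigma e_a+h),\qquad p=A\tilde x^+-\tilde x^--b,\qquad u=(I-\Pi)\tilde x^+.$$

Then $p=t(\varsigma c_a+\sum h_ic_i)\in V^\perp$, and $u$ stays away from zero by (a). The symmetric matrix

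$$A'=A-\frac{pu^\top+up^\top}{\|u\|^2}+\frac{(p^\top u)\,uu^\top}{\|u\|^4}$$

agrees with $A$ on $V$, satisfies $A'\tilde x^+-\tilde x^-=b$, and tends to $A$ as $t\to0$. Replacing $(A,x)$ by $(A',\tilde x)$ with small $t$ preserves the earlier answers, the spectral bounds, (a), and (b).

Let $(D,v)$ be the system number $j+1\le k$, and write $H=H(D)$. If $H^{-1}v\in V$, we answer without any change. Otherwise we make at most two moves before answering, so that (a) and (b) hold for $V'=V+\operatorname{span}(H^{-1}v)$. The space $V'$ depends continuously on $A$, while $W=HV'=HV+\operatorname{span}(v)$ is not changed by moves.

To obtain (b), note that the vectors of $V'$ orthogonal to all $c_i$, $i\in\mathcal S$, form a space of dimension at most one. Suppose that it is spanned by $z\ne0$. The vectors $c_i$, $i\in\mathcal S$, and $e_a$, $a\notin\mathcal S$, form a basis, since their determinant is a principal minor of $A$. Hence $z_a\ne0$ for some $a\notin\mathcal S$. Add this index with the negative sign. Full rank is an open condition, so (b) holds for $V'$ after a sufficiently small move and survives further small moves.

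To obtain (a), note that $x^+\in V'$ if and only if

$$F(x):=(I-D)x^++D(x^-+b)=Hx^+\in W.$$

Suppose that $F(x)\in W$. For each $a\notin\mathcal S$, consider the move with the positive sign if $D_{aa}\le\frac12$ and the negative sign otherwise. It changes $F$ by $tw^a$, where $w^a$ is supported in $\mathcal S\cup\{a\}$ and $w^a_a\ge\frac12$. These vectors are linearly independent, and their number is at least $m-2j-2>j+1\ge\dim W$. One of them lies outside $W$, and the corresponding move gives (a).

After $k$ answers, $|\mathcal S|\le2k+1<m$. If the method returns $x^+$, one more move with the positive sign changes the solution without changing any answer. □

## 7 Conclusions and comments

One additional trial point extends the R-linear estimate of [9] to a global superlinear estimate for tolerances decreasing to zero, and to finite termination for exact inner solves. The bounds are uniform in the loads and include degenerate problems. By Theorem 3, Newton systems cannot improve the dependence on $\sqrt\kappa$ of a deterministic rate that is uniform in $m$. The termination bound nevertheless involves only $\kappa^{1/3}$, because an error scale is expensive only when it contains many margins.

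For fixed $\kappa$, Theorems 2 and 4 show that the optimal number of systems is of order $m$. We do not know whether the exponent $1/3$ is optimal. Definition 1 cannot decide this, since $2m$ products reveal $A$ and the remaining computations are free.

The lower bounds do not cover randomized methods. Their matrices arise from the algebraic problem with $B=I$ and $K=A^{-1}$, but we do not claim that they come from finite element meshes. The termination proof uses the piecewise affine structure of $P$, so it does not apply to friction in 3D. We have not studied rounding errors or performed numerical experiments.

## Appendix

We prove Lemma 6*(ii)*. We use the following facts [13, Theorems 4.1.13 and 4.1.14]. Let a standard self-concordant function with positive definite Hessian have the Newton decrement $\chi<1$ at a point. Then the Newton step stays in the domain, and the next decrement is at most $(\chi/(1-\chi))^2$. Moreover, the distance from the point to the minimizer is at most $\chi/(1-\chi)$ in the local Hessian norm.

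Assume $G(\lambda)\ne0$ and put $\Delta=\gamma\|G(\lambda)\|$. By Lemma 1, $\lambda^*$ lies in the box with sides

$$[P_i(x_i(\lambda)-\Delta),\ P_i(x_i(\lambda)+\Delta)].$$

This box is contained in $\Lambda$, and its half-widths are at most $\Delta$. Fix the variables whose side is a point. If none remains, we have found $\lambda^*$.

For each remaining index, the interval $[x_i(\lambda)-\Delta,x_i(\lambda)+\Delta]$ contains $x_i^*$ and meets $\Lambda_i$. Hence $\rho|r_i^*|=\operatorname{dist}(x_i^*,\Lambda_i)\le2\Delta$. Scale these variables to $\xi_i\in[-1,1]$ and denote the cost by $\bar q(\xi)$. The center of the box is within $\sqrt n\Delta$ of $\lambda^*$, so that

$$\|\nabla\bar q(0)\|\le(2+\gamma)\sqrt n\,\Delta^2/\rho\le3\gamma\sqrt n\,\Delta^2/\rho.$$

Let $\phi(\xi)=-\sum_i\ln(1-\xi_i^2)$ and $F_\tau=\tau\bar q+\phi$, which is standard self-concordant. Direct differentiation gives

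$$\nabla\phi^\top(\nabla^2\phi)^{-1}\nabla\phi\le n,\qquad \nabla\phi(\xi)^\top(\xi'-\xi)\le n$$

for all $\xi'$ in the cube. At $\xi=0$, the decrement of $F_{\tau_0}$ is at most $1/9$ for $\tau_0=\rho/(27\gamma\sqrt n\Delta^2)$.

Suppose that the decrement of $F_\tau$ is at most $1/9$, and replace $\tau$ by $(1+\alpha)\tau$ with $\alpha=1/(8\sqrt n)$. The Hessian increases, and the gradient becomes $(1+\alpha)\nabla F_\tau-\alpha\nabla\phi$. The decrement is then at most $(1+\alpha)/9+\alpha\sqrt n\le1/4$, and one Newton step returns it to at most $1/9$. In the original variables, the matrix of this step is a principal submatrix of $\tau A$ plus a positive diagonal. After row scaling, it is a Newton system in the sense of Section 3.

Let $\mu$ be the current point and $\mu_\tau$ the minimizer of $F_\tau$, both in the original variables. Then $\|\mu-\mu_\tau\|_A\le1/(8\sqrt\tau)$ and $q(\mu_\tau)-q(\lambda^*)\le n/\tau$. Hence $\|\mu-\lambda^*\|_A\le2\sqrt{n/\tau}$. By Lemma 1,

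$$\|G(\mu)\|^2\le\gamma^3\rho\|\mu-\lambda^*\|_A^2\le108\,\gamma^6n^{3/2}\,\frac{\tau_0}\tau\,\|G(\lambda)\|^2.$$

Since $\ln(1+\alpha)\ge1/(9\sqrt n)$, it suffices to take $\lceil9\sqrt n\ln(108\gamma^6n^{3/2}\zeta^{-2})\rceil$ steps. □
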